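# Euclidean Minimum Spanning Trees under Semi-Random Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semi-random corruption model, each distance of an $n$-point metric is handed to an adversary independently with probability $p$. An algorithm that sees only the result must find a spanning tree of small expected true cost. Anand, Gupta, Jayaram, Lee, and Vakilian recently achieved the ratio $O(\log n)$ for $p<1/4$, which is optimal in general metrics.

We ask what is possible when the hidden points lie in $\mathbb R^D$. For every constant $0<p<1/2$ and arbitrary point sets, with uncorrupted distances reported exactly, we show the following:

1. If running time is unrestricted, the optimal ratio is $\Theta(\log D)$ for all $n\ge D\ge2$. In particular, it does not grow with the number of points.
2. Again with unrestricted time, all distances except those among $D^{O(1)}$ identified points can be recovered exactly, with probability $1-\exp(-D^{\Omega(1)})$.
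3. If the squared distances are $b$-bit integers, exact recovery up to $(Db)^{O(1)}$ points takes polynomial time. This gives an $O(\log(Db))$-approximation in time $\mathrm{poly}(n,D,b)+(Db)^{O(\log(Db))}$.

No general position or incoherence assumption is made.

## 1 Introduction.

We study the minimum spanning tree (MST) problem in the corruption model of Bateni, Dharangutte, Jayaram, and Wang [BDJW24]. A metric $(X,d)$ on $n$ points is hidden. Each pair is marked independently with probability $p$, and an adversary rewrites the marked distances. The algorithm sees the resulting table without the marks, and pays the true cost of the tree it returns.

Bateni et al. proved that a factor $\Omega(\log n)$ must be lost. Anand, Gupta, Jayaram, Lee, and Vakilian [AGJLV26] matched this with an inefficient algorithm for $p<1/4$. For corruptions that only decrease distances, they also gave a quasi-polynomial $O(\log^4n)$-approximation when $p\le0.1$, and evidence that polynomial-time algorithms lose a factor $n^{1/3-\varepsilon}$ when $p=1/2$.

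Both papers motivate the model by embeddings, where the data are vectors in $\mathbb R^D$ and $n$ is far larger than $D$. Their algorithms make no use of this structure. It is also not obvious that it helps. If two points lie off a hyperplane containing all the others, only the distance between those two tells whether they are on the same side. Such points can account for almost the whole cost of the MST.

> *When the hidden points lie in $\mathbb R^D$, must the ratio grow with $n$? If not, how does it depend on $D$?*

### 1.1 Our Results.

The number of points can be replaced by the dimension. Throughout, $D\ge2$, points may coincide, and the algorithms are randomized and know $p$ and $D$.

**Theorem 1.1 (Euclidean upper bound).** *For every constant $0\le p<1/2$, there is an algorithm, with no bound on its running time, that finds a spanning tree of expected cost $O_p(\log D)\cdot\mathrm{MST}(X)$ for every finite point set $X$ in $\mathbb R^D$.*

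**Theorem 1.2 (Matching lower bound).** *For every constant $0<p<1$, every algorithm has ratio $\Omega_p(\log\min\{D,n\})$ on $n$ points in $\mathbb R^D$. This holds even if all distances are $0$ or $1$ and corruptions only decrease them.*

The range of $p$ in Theorem 1.1 is also optimal, because the $\Omega(n)$ lower bound for $p\ge1/2$ [AGJLV26, Theorem 1.5] uses two locations on a line.

**Exact recovery.** The main step toward Theorem 1.1 confines all uncertainty to a set whose size is independent of $n$.

**Theorem 1.3 (Exact recovery).** *For every $0\le p<1/2$ there are $C,c>0$ with the following property. Given $m_0\ge D^C$, an algorithm with no time bound outputs a set $H$ of fewer than $m_0$ points and a value for every pair not contained in $H$. With probability at least $1-\exp(-m_0^c)$, all these values are the true distances, and $H$ is the set of points outside some affine subspace.*

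For example, suppose that every proper affine subspace of the affine hull of $X$ misses at least $m_0$ points. Then, with the stated probability, $H$ is empty and we obtain an exact MST.

**Efficient algorithms.** With bounded precision, only the small set $H$ needs superpolynomial time.

**Theorem 1.4 (Efficient algorithms).** *Let $0\le p<1/2$ be constant, and suppose that all true squared distances are integers in $[0,2^b]$ for a known $b\ge1$. Then Theorem 1.3 holds for $m_0\ge(Db)^C$ with running time $\mathrm{poly}(n,D,b)$. Moreover, there is*

- *an $O_p(\log(Db))$-approximation running in time $\mathrm{poly}(n,D,b)+(Db)^{O_p(\log(Db))}$, and*
- *a $(Db)^{O_p(1)}$-approximation running in time $\mathrm{poly}(n,D,b)$.*

The first ratio is optimal when $p>0$, $n\ge D$ and $b\le D^{O(1)}$. We do not remove the dependence on $b$, and the exponent $C$ given by our proofs is very large.

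| Input | Corruption rate | Ratio | Running time |
|---|---|---|---|
| Any metric [AGJLV26, BDJW24] | $0<p<1/4$ | $\Theta(\log n)$ | Inefficient |
| $\mathbb R^D$, $n\ge D$ | $0<p<1/2$ | $\Theta(\log D)$ | Inefficient |
| $\mathbb R^D$, $b$ bits | $p<1/2$ | $O(\log(Db))$ | Polynomial $+\,(Db)^{O(\log(Db))}$ |
| $\mathbb R^D$, $b$ bits | $p<1/2$ | $(Db)^{O(1)}$ | Polynomial |

The bound $\log D$ has an algebraic source. The ratio is $\Omega(D)$ in $\ell_\infty^D$, and also in $\mathbb R^D$ if uncorrupted distances may carry a small constant relative error (Remark 6.1).

**Paper Outline.** Section 2 gives an overview and fixes notation. Section 3 proves exact recovery, and Section 4 builds the tree. Section 5 supplies the polynomial-time subroutine for Theorem 1.4. Section 6 contains the lower bounds.

### 1.2 Related Work.

A matrix of squared Euclidean distances has low rank, so our problem is related to robust principal component analysis [CLMW11, CJSC13]. Those results assume incoherence, which excludes the nearly degenerate point sets that determine our ratio. Kelner et al. [KLLST23] complete 99% of the rows and columns of an arbitrary low-rank matrix from random entries. Section 5 borrows their ideas of dropping rows and of measuring error outside a small unknown set.

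Barnes et al. [BPPRS24] reconstruct $n-o(n)$ points in fixed dimension from randomly revealed, uncorrupted distances. They attribute the hyperplane example above to Girão, Illingworth, Michel, Powierski, and Scott. Fan [Fan26] gives an approximation scheme in fixed dimension for fitting points to a table with the fewest disagreements. Both papers locate points relative to a well-populated affine subspace and then recurse, as we do. Neither guarantee bounds the true cost of a tree.

We also use medians of distances to small clusters [BDJW24], selection of clusters in order of radius [MP03], $\ell_1$ decoding [CT05], and outlier removal by a volume argument [DV04]. The charging along a tour in Section 4 is adapted from [AGJLV26].

## 2 Technical Overview.

### 2.1 Exact recovery (Section 3).

Recovering all but a few points is not enough. If the adversary could choose the leftover points, it could choose $\Theta(\log n)$ points whose mutual distances are all corrupted. We need the leftover points to lie in a small set that is fixed before the corruption.

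Affine subspaces provide such a set. The subspaces that miss at most $m$ points together miss at most $(D+1)m$ points. We therefore keep the unsolved set equal to the complement of a subspace. When $m$ points remain, a union bound over the possible unsolved sets has $m^{O(D)}$ terms, whatever $n$ is.

To enlarge the subspace, it suffices to learn one more row of the distance matrix with no errors. We first recover most entries, so that a small random sample has all its internal distances right. The distances from any point to that sample lie in a known linear space of dimension at most $D+2$. We decode them as in an error-correcting code.

### 2.2 Building the tree (Section 4).

The solved points receive their exact MST. The unsolved points lie in a fixed set of size $D^{O(1)}$. Within that set, corrupted pairs are likely to be a minority between any two subsets of size $\Theta(\log D)$. We show that this property alone yields an $O(\log D)$-approximation.

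### 2.3 Polynomial time (Section 5).

The main computational task is to recover most entries. We maintain a low-rank estimate whose error is at most $\Delta$ outside a few unknown rows and columns. Convex regression reduces $\Delta$ but enlarges the unknown set. A spectral test then discards some points, and forces the unknown set back to its original size. After $b+2$ rounds we round to integers.

### 2.4 Preliminaries.

Each $x\in X$ has a hidden position $z_x\in\mathbb R^D$. Write $M_{xy}=d(x,y)^2=\|z_x-z_y\|^2$. The matrix $M$ has rank at most $r:=D+2$.

**Definition 2.1 (Corruption model).** Let $S$ be a symmetric $0/1$ matrix with zero diagonal, whose entries above the diagonal are independent with mean $p$. A pair is *corrupted* if $S_{xy}=1$. The algorithm sees a symmetric nonnegative table $\hat d$ that equals $d$ on uncorrupted pairs. The remaining values are chosen by an adversary who knows the points, $S$ and the algorithm, but not the algorithm's coins. We write $\hat M_{xy}=\hat d(x,y)^2$.

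Put $\gamma=1/2-p$. All constants may depend on $p$. We treat two settings together.

- In the *real setting*, positions are arbitrary, time is unrestricted, and $\tau:=D$.
- In the *$b$-bit setting*, the entries of $M$ are integers in $[0,2^b]$, and $\tau:=Db$. Entries of $\hat M$ not of this form are replaced by $0$.

We call $m$ *large* if $m\ge\tau^C$ for a sufficiently large constant $C$. Any fixed positive power of $m$ then dominates $r$, $b$, $\log m$ and all constants.

For matrices, $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the operator, nuclear and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $J$ is the all-ones matrix. A *flat* is an affine subspace, possibly empty. We use three standard facts.

**(F1)** Every distance is at most $\mathrm{MST}(X)$. A tree can be shortcut to a cycle through any subset of its vertices, at no more than twice the cost. In particular, $\mathrm{MST}(Y)\le2\,\mathrm{MST}(X)$ for $Y\subseteq X$.

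**(F2)** Let $P\subseteq Y$. From $M[P,Y]$, linear algebra gives each point's projection onto $\mathrm{aff}(P)$ and its squared distance to that flat. Hence we can identify the points of $Y$ in $\mathrm{aff}(P)$, and compute their rows of $M[Y,Y]$ by Pythagoras' theorem.

**(F3)** A finite family of vectors of rank at most $\rho$ has a *spanner* [AK04]. This is a subfamily of at most $\rho$ vectors that expresses every member with coefficients in $[-1,1]$. To obtain one, take a basis of maximum volume and apply Cramer's rule.

## 3 The Residual-Set Lemma and Exact Recovery.

A *residual set* is a set of the form $\{x\in X:z_x\notin F\}$, where $F$ is a flat.

**Lemma 3.1 (Residual-Set Lemma).** *For every $m\ge1$ there is a set $X_m$ of at most $(D+1)m$ points, determined by the positions alone, that contains every residual set of size at most $m$. There are at most $(rm)^r$ such residual sets.*

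*Proof.* Let $X_m$ be their union. It consists of the points outside the intersection of the corresponding flats. Start from $\mathbb R^D$ and intersect these flats one at a time. The dimension falls whenever the intersection changes, so at most $D+1$ of them are needed. Thus $X_m$ is a union of at most $D+1$ sets of size at most $m$.

A residual set inside $X_m$ is determined by the affine hull of its complement in $X_m$. At most $D+1$ points of $X_m$ span that hull, which leaves at most $(|X_m|+1)^{D+1}\le(rm)^r$ choices. ∎

### 3.1 Recovering Most Entries.

In this subsection and the next, $Y\subseteq X$ is a fixed set of large size $m$.

**Lemma 3.2 (Most entries).** *There is an event, depending only on $S$ and of probability at least $1-2e^{-m}$, on which the following holds for every adversary. With probability at least $0.99$, an algorithm finds a matrix that differs from $M[Y,Y]$ in at most $m^{1.99}$ entries. In the $b$-bit setting it runs in polynomial time.*

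We prove the real case here and the $b$-bit case in Section 5.

*Proof in the real setting.* Choose a symmetric matrix $L$ of rank at most $r$ that disagrees with $\hat M$ on the fewest pairs of distinct points of $Y$. Let $Q$ be the set of such pairs on which $L\ne M$. Since $M$ is a competitor, at least half of $Q$ is corrupted.

By [RBG01], $h$ polynomials of degree at most $k$ in $v$ variables have at most $\binom{hk+v}{v}$ zero patterns. The entries of $L-M$ are quadratic in the $2rm$ entries of a factorization of $L$. So $Q$ belongs to a fixed family of at most $m^{4rm}$ sets.

By Hoeffding's inequality, a fixed set of at least $m^{3/2}$ pairs is at least half corrupted with probability at most $\exp(-2\gamma^2m^{3/2})$. A union bound gives $|Q|<m^{3/2}$ with probability at least $1-e^{-m}$. ∎

### 3.2 From Most Entries to One Full Row.

Put $s=\lfloor m^{1/300}\rfloor$.

**Lemma 3.3 (Decoding).** *Fix $B\subseteq Y$ of size $s$. From $M[B,B]$ one can compute a set $B^\circ\subseteq B$ of size at least $0.99s$ and a decoding rule with the following property. For each $x\in Y$, with probability at least $1-\exp(-s^{1/3})$ over $S$, the rule recovers $M[x,B^\circ]$ from $\hat M[x,B^\circ]$ for every adversary. In the $b$-bit setting, all of this takes polynomial time.*

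*Proof.* Let $\mathcal C\subseteq\mathbb R^B$ be spanned by the all-ones vector and the rows of $M[B,B]$. Its dimension is at most $r$. Fix $a_0\in B$. For any $x$,
$$M_{xa}-M_{a_0a}=\|z_x\|^2-\|z_{a_0}\|^2-2\langle z_x-z_{a_0},z_a\rangle$$
is an affine function of $z_a$. These functions for $x\in B$, together with the constants, span all affine functions on $B$. Hence $M[x,B]\in\mathcal C$ for every $x\in Y$.

We start with $B^\circ=B$ and delete points, breaking ties in a fixed way. Let $\mathcal C^\circ$ be the restriction of $\mathcal C$ to the current $B^\circ$.

**Real setting.** While some nonzero $f\in\mathcal C^\circ$ has support smaller than $\sqrt s$, delete its support. Each step lowers $\dim\mathcal C^\circ$, so at most $r\sqrt s\le s/100$ points are deleted. Decode to the vector of $\mathcal C^\circ$ that is nearest in Hamming distance.

This succeeds if, for every nonzero $f\in\mathcal C^\circ$, less than half of the pairs between $x$ and the support of $f$ are corrupted. The zero set of $f$ is determined by a basis of the coordinate functionals in it, so there are at most $(s+1)^r$ supports. By Hoeffding's inequality, the failure probability is at most $(s+1)^r\exp(-2\gamma^2\sqrt s)$.

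**$b$-bit setting.** The *leverage* of $a\in B^\circ$ is $\lambda_a=\max f_a^2/\|f\|_2^2$, taken over nonzero $f\in\mathcal C^\circ$. While some $\lambda_a$ exceeds $s^{-1/2}$, delete $a$.

To count deletions, let the columns of $\Psi$ be a basis of $\mathcal C^\circ$ chosen from its integer generators. Then $\det(\Psi^{\mathsf T}\Psi)$ is an integer between $1$ and $(s4^b)^r$. Deleting row $a$ multiplies it by $1-\lambda_a$. So the dimension falls within $O(r(b+\log s)\sqrt s)$ deletions, and the total number of deletions is $O(r^2(b+\log s)\sqrt s)\le s/100$.

Decode to the vector of $\mathcal C^\circ$ that is nearest in $\ell_1$, by linear programming. This succeeds if $\sum_aS_{xa}|f_a|<1/2$ for every $f\in\mathcal C^\circ$ with $\|f\|_1=1$. Such an $f$ satisfies
$$\|f\|_\infty^2\le s^{-1/2}\|f\|_2^2\le s^{-1/2}\|f\|_\infty,$$
and hence $\|f\|_2^2\le s^{-1/2}$. By Hoeffding's inequality, the sum exceeds $p+\gamma/2$ with probability at most $\exp(-\gamma^2\sqrt s/2)$. It suffices to check a $(\gamma/4)$-net of the $\ell_1$ unit sphere of $\mathcal C^\circ$, and there is one of size at most $(12/\gamma)^r$.

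In both settings the failure probability is at most $\exp(-s^{1/3})$. ∎

**Lemma 3.4 (One row).** *Let $c_0=1/1000$. There is an event $\mathcal G_Y$, depending only on $S$ and of probability at least $1-\exp(-m^{c_0})$, on which the following holds for every adversary. With probability at least $1-\exp(-m^{c_0})$, an algorithm returns some $a\in Y$ together with the exact row $M[a,Y]$. In the $b$-bit setting it runs in polynomial time.*

*Proof.* Call $B$ *decodable* if the event of Lemma 3.3 holds for all $x\in Y$. Let $\mathcal G_Y$ say that the event of Lemma 3.2 holds and that at least 99% of the $s$-subsets of $Y$ are decodable. By Markov's inequality, it fails with probability at most $2e^{-m}+100m\exp(-s^{1/3})\le\exp(-m^{c_0})$.

A *trial* runs Lemma 3.2, draws a uniformly random $s$-subset $B$, and treats the estimated entries on $B\times B$ as true. It decodes $M[Y,B^\circ]$ by Lemma 3.3. Using (F2), it then reports every point of $Y$ in $\mathrm{aff}(B^\circ)$ with its row.

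On $\mathcal G_Y$, each of the following has probability at most $0.01$:

1. The algorithm of Lemma 3.2 fails.
2. It succeeds, but an entry in $B\times B$ is wrong. Since the diagonal is known, this has probability $O(s^2m^{-0.01})$.
3. $B$ is not decodable.
4. Some flat spanned by points of $Y$ contains at least 99% of $B$ but less than 95% of $Y$. This has probability at most $(m+1)^re^{-\Omega(s)}$.

If none of these occurs, the trial is *successful*: it reports only correct rows, and it reports at least 95% of all rows. By averaging, for some fixed $a$, a trial is successful and reports $a$ with probability at least $0.96\cdot0.95>0.9$.

Run $m$ independent trials, and return any point and row that are reported together by more than half of them. With probability $1-e^{-\Omega(m)}$, more than half of the trials are successful and report $a$. In that case an answer exists. Every possible answer is then reported by some successful trial, and so is correct. ∎

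### 3.3 The Recovery Algorithm.

> *Start with $P=\emptyset$ and $Y=X$. While $|Y|\ge m_0$, apply Lemma 3.4 to $Y$ and add the returned point to $P$. Use (F2) to compute the rows of the points of $Y$ in $\mathrm{aff}(P)$, and remove those points from $Y$. At the end, set $H=Y$.*

The distances from a new point of $P$ to $X\setminus Y$ are already known, so (F2) applies. Recorded values are never overwritten. If a round returns nothing or gives inconsistent data, or if a round beyond the first $D+1$ would be needed, we set all missing values to $0$ and put $H=\emptyset$. Negative values are replaced by $0$.

*Proof of Theorem 1.3 and of the recovery statement in Theorem 1.4.* A round *fails* if it does not return a correct row. Until a round fails, $Y$ is a residual set, all recorded values are correct, and $P$ is affinely independent. Thus $D+1$ rounds suffice.

Let $K$ be the size of $Y$ at the start of the first failed round, with $K=0$ if none fails. At most one round starts with $|Y|=m$. If $K=m$, then either $\mathcal G_Y$ fails for some residual set of size $m$, or that round fails although its event holds. Lemmas 3.1 and 3.4 give, for $m\ge m_0$,
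$$\Pr[K=m]\le\big((rm)^r+1\big)\exp(-m^{c_0})\le\exp(-m^{c_0}/2).$$
Summing over $m\ge m_0$ yields
$$\Pr[K>0]\le\exp(-m_0^{c_0/2})\qquad\text{and}\qquad\mathbb E[K]=O(1).\tag{3.1}$$
The first bound proves the statements. We use the second in Section 4. ∎

## 4 Finding Spanning Trees in Euclidean Space.

The set $H$ may depend on the adversary, so an expected-cost guarantee for a fixed metric does not apply to it. We use a deterministic condition that passes to subsets.

### 4.1 Sparse Corruptions and the Unsolved Points.

Put $\beta=\gamma/2$.

**Definition 4.1.** The corruption is *$k$-sparse on $H$* if, for all $A,B\subseteq H$ of size at least $k$, at most $(1/2-\beta)|A||B|$ pairs of $A\times B$ are corrupted. The sets $A$ and $B$ may overlap.

**Lemma 4.2.** *Given $k$ and the observed distances on a metric space $H$, one can compute a spanning path of $H$ with $|H|^{O(k)}$ arithmetic operations. If the corruption is $k$-sparse on $H$, the path has true cost $O(k)\cdot\mathrm{MST}(H)$.*

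*Proof.* Let $\sigma=\lceil k/\beta\rceil\ge4k$. If $|H|<\sigma$, any path will do. Otherwise, call each $\sigma$-subset of $H$ a *seed*.

**Centers.** The *radius* $t_Z$ of a seed $Z$ is the least $t$ such that, for all $k$-subsets $A,B\subseteq Z$, at least half of the pairs in $A\times B$ have $\hat d\le t$. Sparsity gives $t_Z\le\mathrm{diam}(Z)$. It also shows that at least a $\beta$ fraction of each such $A\times B$ has true distance at most $t_Z$.

By averaging, some $c_Z\in Z$ has at least $\beta\sigma\ge k$ points of $Z$ within distance $t_Z$. Fewer than $k$ points of $Z$ are farther than $2t_Z$ from $c_Z$. Otherwise, $k$ near points and $k$ far points would have no pair within distance $t_Z$. The *center* $c_Z$ is used only in the analysis.

Call $x$ *exceptional for $Z$* if more than $(1/2-\beta)\sigma$ pairs of $\{x\}\times Z$ are corrupted. Each seed has fewer than $k$ exceptional points. Let $\mu(x,Z)$ be a median of $\hat d(x,z)$ over $z\in Z$. If $x$ is not exceptional, more than half of these values are true distances to points within $2t_Z$ of $c_Z$. Hence
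$$|\mu(x,Z)-d(x,c_Z)|\le2t_Z.\tag{4.1}$$
Let $\mu(Z,Z')$ be a median of $\mu(z,Z')$ over $z\in Z$. Fewer than $2k\le\sigma/2$ points of $Z$ are far from $c_Z$ or exceptional for $Z'$. So, for all seeds,
$$|\mu(Z,Z')-d(c_Z,c_{Z'})|\le2t_Z+2t_{Z'}.\tag{4.2}$$

**Selecting seeds.** Scan the seeds in nondecreasing order of radius. Keep $Z$ if $\mu(Z,Z')>12t_Z$ for every previously kept $Z'$. By (4.2), any two kept seeds, with $Z$ the later one, satisfy
$$d(c_Z,c_{Z'})>8\max\{t_Z,t_{Z'}\},\qquad d(c_Z,c_{Z'})\le2\mu(Z,Z')\le3d(c_Z,c_{Z'}).\tag{4.3}$$

Let $\nu(x)$ be the radius of the smallest ball around $x$ that contains $\sigma$ points of $H$. Those points form a seed of radius at most $2\nu(x)$, with center within $\nu(x)$ of $x$. This seed is either kept or blocked by an earlier one. By (4.2), some kept seed $Z$ therefore has
$$t_Z\le2\nu(x),\qquad d(x,c_Z)\le33\nu(x).\tag{4.4}$$
On a cycle through $H$ of cost at most $2\,\mathrm{MST}(H)$, the length of the $\sigma-1$ edges following $x$ is at least $\nu(x)$. Thus $\sum_x\nu(x)\le2\sigma\,\mathrm{MST}(H)$.

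**A tour of the seeds.** Give each pair of kept seeds the length $2\mu$ from (4.3). Compute their MST and shortcut it to a cycle $Z_1,\dots,Z_q$, with centers $c_j$ and radii $t_j$. Let $\ell_j$ be the length of the edge leaving $Z_j$, with $\ell_1=0$ if $q=1$. Let $\ell(i,j)$ be the forward length from $i$ to $j$. By (4.3) and (F1),
$$\Lambda:=\sum_j\ell_j\le36\,\mathrm{MST}(H),\qquad \ell(i,j)\ge d(c_i,c_j)\ge8t_j\quad(j\ne i).$$

**Placing the points.** A *placement* of $x$ is a pair $(i,u)$ with $u\ge t_i$. Index $j$ *objects* to it if $\mu(x,Z_j)>u+2\ell(i,j)$. The *price* of the placement is $u$ plus the sum of $\ell_j$ over the objecting indices. Give $x$ a placement of minimum price $\pi(x)$. Only $u=t_i$ and the values at which an objection disappears need to be tried.

Let $e(x)$ be the sum of $\ell_j$ over the seeds $Z_j$ for which $x$ is exceptional. Then $\sum_xe(x)\le k\Lambda$. Consider placing $x$ at the seed from (4.4), with $u=37\nu(x)$. By (4.1), an index can object only if $x$ is exceptional for it. Hence $\pi(x)\le37\nu(x)+e(x)$.

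Now let $(i,u)$ be the chosen placement. Walk forward from $i$ to the first index $j$, possibly $i$ itself, that does not object and for which $x$ is not exceptional. Then $\ell(i,j)\le\pi(x)+e(x)$, and
$$d(x,c_i)\le\mu(x,Z_j)+2t_j+\ell(i,j)\le3u+4\ell(i,j).$$
If there is no such $j$, then $\Lambda\le\pi(x)+e(x)$, and (4.4) gives $d(x,c_i)\le33\nu(x)+\Lambda$. In both cases, $d(x,c_i)=O(\nu(x)+e(x))$.

Output the points sorted by their chosen indices $i(x)$. This path costs at most
$$\Lambda+2\sum_xd(x,c_{i(x)})=O(k)\cdot\mathrm{MST}(H).\qquad∎$$

### 4.2 The Algorithm and Its Analysis.

Let $m_0=\lceil\tau^C\rceil$, $N=(D+1)m_0$ and $k=\lceil3\beta^{-2}\ln N\rceil=O(\log\tau)$.

> *Run the recovery algorithm. Take an MST of $X\setminus H$ under the recovered distances, and the path of Lemma 4.2 on $H$. If both parts are nonempty, join them by any edge.*

*Proof of Theorem 1.1 and of the rest of Theorem 1.4.* We first show that the corruption is likely to be $k$-sparse on the fixed set $X_{m_0}$. By averaging, it suffices to consider sets $A,B$ of size exactly $k$. Each unordered pair occurs at most twice in $A\times B$. Hoeffding's inequality and a union bound give failure probability at most $N^{2k}\exp(-\beta^2k^2)\le1/N$.

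Suppose that $K=0$. The tree on $X\setminus H$ and the joining edge cost at most $3\,\mathrm{MST}(X)$. By Lemma 3.1, $H\subseteq X_{m_0}$. So the path on $H$ costs $O(k)\,\mathrm{MST}(X)$ if sparsity holds, and at most $m_0\,\mathrm{MST}(X)$ otherwise.

Suppose that $K>0$, and let $Y$ be the unsolved set in the first failed round. Then $H\subseteq Y$, and every wrong value belongs to a pair inside $Y$. The output has fewer than $K$ edges inside $Y$, and each costs at most $\mathrm{MST}(X)$.

To bound the remaining edges when $Y\ne X$, take a true MST of $X\setminus Y$ and attach every point of $Y\setminus H$ to it directly. This tree uses only correct values, and costs at most $(2+K)\,\mathrm{MST}(X)$. The computed tree on $X\setminus H$ has no larger recovered cost, and its edges not inside $Y$ have correct values. So the whole output costs $O(K)\,\mathrm{MST}(X)$.

By (3.1), the expected ratio is $O(k+m_0/N+\mathbb E[K])=O(\log\tau)$.

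In the $b$-bit setting, we avoid square roots by applying Lemma 4.2 to $\lceil d\rceil$. This is a metric within a factor $2$ of $d$. That step takes time $m_0^{O(k)}=(Db)^{O(\log(Db))}$, and all other steps take polynomial time. Using an arbitrary path on $H$ instead gives ratio $O(m_0)$ in polynomial time. ∎

## 5 Efficiently Recovering Most Entries.

We now prove Lemma 3.2 in the $b$-bit setting. All matrices are indexed by $Y$ or by subsets of it. Put
$$R=\lfloor m^{1/40}\rfloor,\qquad\rho=2R,\qquad g=R^6\sqrt m.$$
Since $m$ is large, $r,b\le R^{1/10}$.

### 5.1 Two Properties of the Corruption.

For a suitable constant $C_1$, each of the following fails with probability at most $e^{-m}$.

**(E1)** $\|S-pJ\|\le C_1\sqrt m$.

**(E2)** Every symmetric $Q$ with $\|Q\|_\infty\le1$ and $\|Q\|_*\le\sqrt\rho\,m$ satisfies
$$\sum_{x,y}(S_{xy}-p)|Q_{xy}|\le C_1\sqrt\rho\,m^{3/2}.$$

A symmetric matrix whose entries on and above the diagonal are independent, centered and bounded has norm $O(\sqrt m+t)$ with probability at least $1-4e^{-t^2}$ [Ver18, Corollary 4.4.8]. This gives (E1), since the diagonal of $S-pJ$ contributes at most $1$.

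For (E2), the diagonal terms are nonpositive. Let $\varepsilon$ be a symmetric matrix of independent random signs. The contraction principle [LT91, Theorem 4.12] says that applying $1$-Lipschitz maps fixing $0$ to the coordinates does not increase the expected supremum of a Rademacher sum. Together with symmetrization, it gives
$$\mathbb E\sup_Q\sum_{x<y}(S_{xy}-p)|Q_{xy}|\le2\,\mathbb E\sup_Q\sum_{x<y}\varepsilon_{xy}Q_{xy}=O(\sqrt m)\cdot\sqrt\rho\,m.$$
The last step uses the duality of the operator and nuclear norms. Changing one entry of $S$ changes the supremum by at most $1$. By McDiarmid's inequality, it exceeds its mean by $m^{3/2}$ with probability at most $e^{-m}$.

From now on we assume (E1) and (E2).

### 5.2 Halving the Error.

**Definition 5.1.** A triple $(U,L,\Delta)$ is *valid* if $U\subseteq Y$, $L$ is a symmetric $U\times U$ matrix of rank at most $R$, and there is a set $\Gamma$ of at most $g$ points such that $|M_{xy}-L_{xy}|\le\Delta$ for all $x,y\in U\setminus\Gamma$.

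The algorithm does not know $\Gamma$.

**Lemma 5.2 (Refinement).** *Let $(U,L,\Delta)$ be valid, with $|U|\ge m/2$ and $1/2\le\Delta\le2^b$. With probability $1-O(R^{-0.15})$, a polynomial-time algorithm finds a valid triple $(U',L',\Delta/2)$ with $U'\subseteq U$ and $|U\setminus U'|=O(R^{-3/4}m)$.*

*Proof.* The algorithm has three steps. A fourth step proves validity.

**Step 1: regression.** Minimize $\|\hat M-L-F\|_1$ over symmetric $U\times U$ matrices $F$ with $\|F\|_\infty\le\Delta$ and $\|F\|_*\le\sqrt\rho\,m\Delta$.

Let $F^*$ be $M-L$ with the rows and columns of $\Gamma$ set to zero. It has rank at most $\rho$, so it is feasible. Put $Q=F-F^*$. Replacing $F^*$ by $F$ raises the loss by $|Q_{xy}|$ on each uncorrupted pair that avoids $\Gamma$. On any other pair it lowers the loss by at most $|Q_{xy}|$. Optimality, and (E2) applied to $Q/(2\Delta)$, give
$$0\ge\|Q\|_1-2\sum_{x,y}S_{xy}|Q_{xy}|-8gm\Delta\ge2\gamma\|Q\|_1-4C_1\sqrt\rho\,m^{3/2}\Delta-8gm\Delta.$$
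Hence $\|Q\|_1=O(gm\Delta)$.

Let $G$ be $L+F$, with entries clipped to $[0,2^b]$ and diagonal set to zero. Put $\eta=\Delta/R^6$, and call an entry *accurate* if $|G_{xy}-M_{xy}|\le\eta$. The number of inaccurate entries is $O(gmR^6)=O(R^{-8}m^2)$.

**Step 2: restoring low rank.** Draw a list $A$ of $R$ independent uniform points of $U$. With probability $1-O(R^{-6})$, all entries of $G_{AA}$ are accurate.

Call $x\in U$ *good* if all entries of $G_{xA}$ are accurate and $M_{xU}=\alpha_x^*M_{AU}$ for some row vector $\alpha_x^*\in[-1,1]^R$. Among any $R+1$ rows of $M$, at most $r$ fail to be such a combination of the others, by (F3). By exchangeability, a uniform $x$ is not good with probability at most $r/(R+1)+O(R^{-7})$. Markov's inequality shows that, with probability $1-O(R^{-0.15})$, at most $R^{-3/4}m$ points are not good. Assume both events.

For each $x$, use linear programming to find $\alpha_x\in[-1,1]^R$ with
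$$\|G_{xA}-\alpha_xG_{AA}\|_\infty\le(R+1)\eta.$$
Set $\alpha_x=0$ if there is no solution. If $x$ is good, then $\alpha_x^*$ is a solution. Define $L'_{xy}=\alpha_xG_{AA}\alpha_y^{\mathsf T}$. This matrix is symmetric, has rank at most $R$, and satisfies $\|L'\|_\infty\le R^22^b$.

For good $x$ and $y$, consider the sequence
$$L'_{xy},\quad G_{xA}\alpha_y^{\mathsf T},\quad M_{xA}\alpha_y^{\mathsf T}=\alpha_x^*M_{AA}\alpha_y^{\mathsf T},\quad\alpha_x^*G_{AA}\alpha_y^{\mathsf T},\quad\alpha_x^*G_{Ay},\quad\alpha_x^*M_{Ay}=M_{xy}.$$
Consecutive terms differ by at most $R(R+1)\eta$, $R\eta$, $R^2\eta$, $R(R+1)\eta$ and $R\eta$, respectively. Therefore
$$|L'_{xy}-M_{xy}|\le t:=4R^2\eta=4\Delta/R^4.$$

**Step 3: the spectral test.** Find $u\in[0,1]^U$ and a symmetric $W\in[0,1]^{U\times U}$ such that
$$\sum_xu_x\le R^{-3/4}m,\qquad\|W-pJ\|\le C_1\sqrt m,$$
$$W_{xy}+u_x+u_y\ge1\quad\text{whenever }|\hat M_{xy}-L'_{xy}|>t.$$
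This convex program is feasible: take $W=S[U,U]$, and let $u$ indicate the points that are not good. Put $U'=\{x:u_x\le\gamma/2\}$. Then $|U\setminus U'|\le2R^{-3/4}m/\gamma$. Restrict $L'$ to $U'$.

**Step 4: validity.** Let $E=M-L'$ on $U'\times U'$. It is symmetric and has rank at most $\rho$. Put $\Xi=S+W-2pJ$, so that $\|\Xi\|\le2C_1\sqrt m$. The number
$$\gamma-\Xi_{xy}=1-\gamma-S_{xy}-W_{xy}$$
is at most $1$. It is nonpositive whenever $|E_{xy}|>t$, since then $S_{xy}=1$ or $W_{xy}\ge1-\gamma$.

For $V\subseteq U'$, write $E_V=E[V,V]$. The entrywise square of $E_V$ has rank at most $\rho^2$, so its nuclear norm is at most $\rho\|E_V\|_\infty\|E_V\|_F$. Summing $(\gamma-\Xi_{xy})E_{xy}^2$ over $V\times V$ gives
$$\gamma\|E_V\|_F^2\le t^2|V|^2+2C_1\rho\sqrt m\,\|E_V\|_\infty\|E_V\|_F.\tag{5.1}$$

For the analysis, repeatedly remove a spanner of the remaining rows of $E$. Group the spanners into batches of $h=\lceil8C_1\rho^3\sqrt m/\gamma\rceil$. Let $V_j$ be the set of points left after $j$ batches. Put $a_j=\|E_{V_j}\|_\infty$, with $a_j=0$ if $V_j$ is empty. We claim that $a_j\le\Delta/2$ for some $j\le R$.

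If $a_{j+1}\le a_j/2$ for all $j<R$, then $a_R\le2^{-R}\cdot2R^22^b\le1/4$, and the claim holds.

Otherwise, take $j<R$ with $a_{j+1}>a_j/2$, and choose $x,y\in V_{j+1}$ with $|E_{xy}|>a_j/2$. Let $V=V_j\setminus V_{j+1}$, so $|V|\le h\rho$. For any two spanners $B,B'$ in this batch, expand row $x$ in $B$ and row $y$ in $B'$. By symmetry of $E$, this writes $E_{xy}$ as a combination of the entries of $E[B,B']$ with coefficients in $[-1,1]$. So each of these $h^2$ disjoint blocks has an entry of magnitude at least $a_j/(2\rho^2)$. Hence
$$\|E_V\|_F\ge\frac{ha_j}{2\rho^2},\qquad\|E_V\|_\infty\le a_j.$$
By the choice of $h$, the last term of (5.1) is at most $(\gamma/2)\|E_V\|_F^2$. Thus $\|E_V\|_F\le\sqrt{2/\gamma}\,th\rho$. It follows that $a_j=O(\rho^3t)=O(\Delta/R)\le\Delta/2$, which proves the claim.

For this $j$, the set $\Gamma'=U'\setminus V_j$ has at most $Rh\rho=O(R^5\sqrt m)\le g$ points. So the new triple is valid.

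The convex programs in Steps 1 and 3 are solved to inverse-polynomial accuracy by the ellipsoid method, and $G$ is rounded to $O(b+\log m)$ bits. This changes only the constants above, and keeps all bit lengths polynomial. ∎

*Proof of Lemma 3.2 in the $b$-bit setting.* Start from the valid triple $(Y,0,2^b)$ and apply Lemma 5.2 a total of $b+2=O(R^{0.1})$ times. The failure probability is $O(R^{-0.05})\le0.01$. Only $O(R^{-0.65}m)$ points are discarded, so $|U|\ge m/2$ throughout.

At the end $\Delta=1/4$, and rounding $L$ to the nearest integers gives $M$ exactly on $(U\setminus\Gamma)^2$. Fill in the missing entries arbitrarily. The number of wrong entries is $O(R^{-0.65}m^2+gm)\le m^{1.99}$. ∎

## 6 Lower Bounds.

The $\Omega(\log n)$ bound for general metrics is due to [BDJW24]. We give a short proof of a version that controls the dimension and allows any number of points.

*Proof of Theorem 1.2.* Let $q=\min\{D,\lfloor\sqrt n\rfloor\}$. We may assume that $q$ exceeds a constant depending on $p$. Put $s=\lfloor\ln q/(2\ln(1/p))\rfloor$. Split $X$ into sets $V_1,\dots,V_s$ of size $q$ and a remainder $V_0$.

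A *grouping* $P$ partitions $V_1\cup\dots\cup V_s$ into $q$ blocks, each with one point from each of these sets. Place the blocks of $P$, and the set $V_0$, at distinct vertices of a regular simplex of side $1$ in $\mathbb R^q$. The resulting metric $d_P$ has MST cost at most $q$. Choose the true grouping $P$ uniformly at random.

Let $\mathcal E$ be the event that some grouping has all pairs inside its blocks corrupted. We can build such a grouping by adding $V_2,\dots,V_s$ in turn. Each step needs a perfect matching in a fresh random bipartite graph with $q$ vertices per side and edge probability at least $p^s\ge q^{-1/2}$. By Hall's theorem and a union bound, a step fails with probability $O(q^2e^{-\sqrt q/2})$. Hence $\Pr[\mathcal E]\ge1/2$.

On $\mathcal E$, the adversary chooses such a grouping $P'$ uniformly at random. It sets the distances inside the blocks of $P'$ to $0$ and changes nothing else. Permutations within the sets $V_i$ preserve the law of $S$ and act transitively on groupings. So, conditioned on $\mathcal E$, the groupings $P$ and $P'$ are independent and uniform.

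The observed table $\min\{d_P,d_{P'}\}$ is symmetric in $P$ and $P'$. Given $\mathcal E$, the output tree therefore has the same expected cost in $d_P$ as in $d_{P'}$.

At least $qs-1$ edges of the tree are not inside $V_0$. Each has length $1$ in at least one of the two metrics, unless its ends share a block in both groupings. The expected number of such shared pairs is $\binom s2$. So the expected true cost is at least
$$\frac14\left(qs-1-\binom s2\right)=\Omega(qs).$$
Some fixed $P$ attains this bound, and the ratio on it is $\Omega(s)=\Omega_p(\log q)$. ∎

**Remark 6.1 (Other norms and inexact distances).** The proof uses only $q+1$ equidistant locations and $n\ge q^2$. In $\ell_\infty^D$, the cube $\{0,1\}^D$ supplies $2^D$ such locations, so the ratio is $\Omega_p(D)$ for large $n$.

Likewise, for fixed $\varepsilon\in(0,1)$, the space $\mathbb R^D$ contains $2^{\Omega(\varepsilon^2D)}$ locations with all distances in $[1,1+\varepsilon]$. If uncorrupted distances may be changed by a factor $1+\varepsilon$, the adversary can report all of these as $1$. The same proof then gives ratio $\Omega_p(\varepsilon^2D)$ for large $n$. Thus Theorem 1.1 extends neither to all norms nor to constant relative noise.

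## A AI Disclosure.

This paper, including its proofs, was produced by an AI system. It has not been refereed.

## References

[AGJLV26] A. Anand, A. Gupta, R. Jayaram, E. Lee, and A. Vakilian. Approximating minimum spanning trees in metrics under semi-random corruptions. arXiv:2610.40594, 2026.

[AK04] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.

[BDJW24] M. Bateni, P. Dharangutte, R. Jayaram, and C. Wang. Metric clustering and MST with strong and weak distance oracles. COLT, 2024.

[BPPRS24] D. Barnes, J. Petr, J. Portier, B. Randall Shaw, and A. Sergeev. Reconstructing almost all of a point set in $\mathbb R^d$ from randomly revealed pairwise distances. arXiv:2401.01882, 2024.

[CJSC13] Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis. Low-rank matrix recovery from errors and erasures. IEEE Transactions on Information Theory, 2013.

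[CLMW11] E. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? Journal of the ACM, 2011.

[CT05] E. Candès and T. Tao. Decoding by linear programming. IEEE Transactions on Information Theory, 2005.

[DV04] J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. Journal of Computer and System Sciences, 2004.

[Fan26] C. Fan. The approximation complexity of Euclidean metric repair. arXiv:2611.40693, 2026.

[KLLST23] J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian. Matrix completion in almost-verification time. FOCS, 2023.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[MP03] R. Mettu and C. G. Plaxton. The online median problem. SIAM Journal on Computing, 2003.

[RBG01] L. Rónyai, L. Babai, and M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. Journal of the American Mathematical Society, 2001.

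[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
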